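# Combining marginal probability distributions via mixtures of junction trees: a sharp quantitative Vorob'ev theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combining probabilities; Marginal problem; Kullback–Leibler divergence; Junction tree; Graph entropy

**Abstract.** Experts who describe overlapping sets of random variables can agree on every overlap and still have no joint distribution. Vorob'ev's theorem identifies the set systems for which this never happens. This paper determines how large the conflict can be, for every finite set system and every prescribed pattern of agreements, when the ranges of the variables are unrestricted. The worst-case value of the minimal weighted sum of Kullback–Leibler divergences is an entropy of Körner's type, defined by the groups of experts that fit into one junction tree. A mixture of junction-tree distributions with fixed coefficients always meets this bound. A single family of distributions on very large finite sets shows that no procedure has a better guarantee than such mixtures, for any weights and any discrepancy with the data processing property. For arbitrary experts, the exact worst-case error of local relaxations of the combining problem follows.

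## 1. Introduction

A decision maker who consults several specialists seldom receives opinions on the same subject. Each expert describes a few variables, these sets overlap, and the descriptions have to be merged into one joint distribution. Often no joint distribution reproduces them all, even if any two experts agree on everything that they both describe. This paper asks how much of their information can always be retained, and by which procedure.

### 1.1. State of the art

Kracík [1] combines marginal distributions by minimizing a sum of Kullback–Leibler divergences with weights $\alpha_p$. He shows that the minimum is at most $-\sum_p\alpha_p\ln\alpha_p$. This bound uses neither the way the variable sets overlap nor any agreement among the experts. In physics the same minimum measures the statistical strength of a nonlocality proof [2] and the amount of contextuality [3], and it has been evaluated for particular families of distributions.

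The basic general result is qualitative. By Vorob'ev's theorem [4], agreement on overlaps guarantees a joint distribution exactly when the set system is acyclic; see [5] for a modern treatment. For a cyclic system it does not say how large the conflict can be, or which subgroups of experts can always be reconciled.

Related questions occur in constraint satisfaction. For relations, the power of local consistency is described by tree projections [6,7]. This does not settle the probabilistic question, because agreeing supports need not carry agreeing probabilities. For relaxations built on all sets of at most $k$ variables, exactness is characterized in terms of treewidth [8,9]. Averaging over subproblems of small treewidth is a standard source of approximation guarantees [10,11,12], and Proposition 4.1 below is that idea combined with the classical gluing of distributions.

The contribution of this paper is the exact converse, for all set systems and all patterns of agreement. Its proof adapts two devices of finite model theory to probability distributions. These are the pigeonhole labels of Hodkinson and Otto [13] and the repeated unwinding of chordless cycles of Hubička, Konečný and Nešetřil [14]; related constructions appear in [15,16]. The answer is expressed through the entropy of a convex corner [17], which generalizes Körner's graph entropy [18].

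### 1.2. Short problem description

Fix the variables described by each expert, and a list of marginals on which particular experts agree. Call a group of experts *gluable* if its members can be placed in one junction tree that uses only the listed agreements. The tree may borrow marginals from experts outside the group. We prove that

$$
\max_{\text{experts}}\ \inf_{\text{joint}}\ \sum_p\alpha_p\,\mathsf D(\text{expert }p\,\|\,\text{marginal of the joint})
=\min_{\mathbf S}\ \sum_p\alpha_p\ln\frac1{\Pr(p\in\mathbf S)} .
$$

The maximum is over all ranges of the variables and all experts obeying the list. The minimum on the right is over random gluable groups $\mathbf S$. Thus gluing along a randomly chosen tree is a minimax combining procedure.

### 1.3. Structure of the paper

Section 2 explains the problem informally and Section 3 gives the definitions. Section 4 contains the main theorems and examples. Section 5 applies them to experts who need not agree at all. Auxiliary facts are collected in the appendix.

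## 2. Local view on combining probability distributions

### 2.1. Gluing and mixing

Consider three fair bits and three experts who assert $x_1=x_2$, $x_2=x_3$ and $x_3\ne x_1$, respectively. Any two of them can be reproduced exactly, by making their remaining variables conditionally independent given the shared one. If the omitted expert is chosen uniformly at random, each expert is reproduced with probability $2/3$, and each divergence is at most $\ln(3/2)$.

The average divergence cannot be smaller, since no outcome satisfies all three assertions. The aim is to find experts with the analogous property for every set system.

### 2.2. The role of experts outside a group

It is not enough to apply Vorob'ev's theorem to each cyclic subgroup. Take four experts on $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$, and suppose that all experts agree on overlaps. If there are two more experts, on $\{1,2,3\}$ and $\{1,3,4\}$, then the first four always have a joint distribution. If the additional sets are $\{1,2,3\}$ and $\{2,3,4\}$, they need not have one.

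A counterexample for a group must therefore extend to all the other experts. The construction below keeps all agreements intact from the start. It attaches random labels to the variables, repeatedly, until no outcome is acceptable to a group that is not gluable.

## 3. Notation and problem formulation

The following conventions are used.

- The variables are indexed by $V=\{1,\dots,n\}$. The range $\mathcal X_i$ of variable $i$ is a standard Borel space, and $\mathcal X_J=\prod_{i\in J}\mathcal X_i$.
- $x_J$ is the restriction of a point to $J$, and $\mu^J$ is the marginal of a distribution $\mu$ on $J$.
- $\mu\ge t\nu$ means that $\mu(E)\ge t\nu(E)$ for all measurable $E$.
- $\mathbf 1_S$ is the indicator vector of a set $S$.

### 3.1. Problem formulation

Expert $p\in\{1,\dots,P\}$ has a nonempty *scope* $I_p\subset V$ and supplies a distribution $\nu_p$ on $\mathcal X_{I_p}$. The scopes cover $V$. The weights $\alpha_p\ge0$ sum to one, and terms of weight zero are omitted from weighted sums. For a distribution $f$ on $\mathcal X_V$, the criterion of [1] and its optimal value are

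$$
\mathcal D(f)=\sum_p\alpha_p\,\mathsf D\big(\nu_p\,\|\,f^{I_p}\big),\qquad \mathcal D_*(\nu)=\inf_f\mathcal D(f). \tag{3.1}
$$

An *agreement pattern* is a list of requirements $\nu_p^J=\nu_q^J$, where $J\subset I_p\cap I_q$. Such a requirement is written $p\sim_Jq$. Adding trivial consequences to the list, we assume that:

- $\sim_J$ is an equivalence relation on $\{p:J\subset I_p\}$;
- $p\sim_Jq$ implies $p\sim_Uq$ for every $U\subset J$;
- $p\sim_\emptyset q$ for all $p,q$.

A family $\nu=(\nu_p)$ that meets the requirements is *admissible*. *Full agreement* is the pattern with $p\sim_{I_p\cap I_q}q$ for all $p,q$.

The problem is the following: *given the scopes, the pattern and the weights, find the supremum of $\mathcal D_*(\nu)$ over all ranges and all admissible families.*

**Remark 3.1.** The hypothesis that some group of experts has a joint distribution is also covered. Add an auxiliary expert of weight zero whose scope is the union of their scopes, and who agrees with each member $p$ on $I_p$.

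### 3.2. Gluable groups

A *junction tree* is a finite tree in which each node $\tau$ has a *bag* $B_\tau\subset V$ and an *owner* $e(\tau)\in\{1,\dots,P\}$, subject to three conditions.

- **(T1)** $B_\tau\subset I_{e(\tau)}$.
- **(T2)** The nodes whose bags contain a given variable form a connected, possibly empty, set.
- **(T3)** Adjacent nodes $\sigma,\tau$ satisfy $e(\sigma)\sim_{B_\sigma\cap B_\tau}e(\tau)$.

The tree *represents* expert $p$ if some node has owner $p$ and bag $I_p$. A group $S$ is *gluable* if one tree represents all its members. The family $\Sigma$ of gluable groups contains the singletons and is closed under taking subsets. Put

$$
\mathcal K=\operatorname{conv}\{\mathbf 1_S:S\in\Sigma\},\qquad
H(\alpha)=\min_{t\in\mathcal K}\sum_p\alpha_p\ln\frac1{t_p}. \tag{3.2}
$$

Both objects are purely combinatorial. Mixing singletons gives $\alpha\in\mathcal K$, so $H(\alpha)\le-\sum_p\alpha_p\ln\alpha_p$.

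## 4. Theoretical results

We begin with what gluing and mixing achieve.

**Proposition 4.1.** *Let $\nu$ be admissible. For each $S\in\Sigma$ there is a joint distribution $f_S$ with marginals $\nu_p$, $p\in S$. If $t=\sum_{S\in\Sigma}\lambda_S\mathbf 1_S$ is a convex combination, then $f=\sum_S\lambda_Sf_S$ satisfies*

$$
f^{I_p}\ge t_p\nu_p\qquad\text{for all }p. \tag{4.1}
$$

**Proof.** Root a tree representing $S$ and visit parents before children. We maintain a distribution on the union $W$ of the visited bags whose marginal on each visited bag $B_\sigma$ is $\nu_{e(\sigma)}^{B_\sigma}$.

Let the next node $\tau$ have parent $\sigma$. By (T2), the set $J=B_\tau\cap W$ equals $B_\tau\cap B_\sigma$. By (T3), the current marginal on $J$ is $\nu_{e(\tau)}^J$. Draw the variables in $B_\tau\setminus J$ from the conditional distribution of $\nu_{e(\tau)}^{B_\tau}$ given $x_J$. This preserves the earlier marginals and gives the required one on $B_\tau$.

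Variables lying in no bag are drawn independently from any distributions. The result is $f_S$. Keeping only the terms with $S\ni p$ in the mixture gives (4.1). □

### 4.1. Extremal families

An admissible family is *extremal* if there are measurable sets $E_p\subset\mathcal X_{I_p}$ with $\nu_p(E_p)=1$ such that

$$
S(x):=\{p:x_{I_p}\in E_p\}\in\Sigma\qquad\text{for every }x\in\mathcal X_V. \tag{4.2}
$$

We now construct such a family. All ranges in this subsection are finite.

A partial point $z\in\mathcal X_J$ is *possible for $p$* if $J\subset I_p$ and $\nu_p^J(z)>0$. It is *possible* if it is possible for some expert, and *impossible* otherwise. Restrictions of possible partial points are possible. Impossible values of a single variable are always discarded from its range.

A family is *separating* if $p\sim_Jq$ whenever some $z\in\mathcal X_J$ is possible for both $p$ and $q$.

**Proposition 4.2.** *There is an admissible separating family on finite ranges.*

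**Proof.** For each nonempty $U\subset V$, number the classes of $\sim_U$ by distinct elements of the cyclic group $\mathbb Z_P$. For $U\subset I_p$, let $c_U(p)$ be the number of the class of $p$.

A value of variable $i$ is a vector $(x_{i,U})_{U\ni i}$ with entries in $\mathbb Z_P$. Let $\nu_p$ be uniform on the solutions of

$$
\sum_{i\in U}x_{i,U}=c_U(p),\qquad \emptyset\ne U\subset I_p. \tag{4.3}
$$

Different equations involve disjoint sets of coordinates. Within one equation, any proper subset of the coordinates is uniformly distributed. Hence, for $J\subset I_p$, the marginal $\nu_p^J$ is uniform on the solutions of those equations with $U\subset J$.

If $p\sim_Jq$, these equations are the same for $p$ and $q$, so the family is admissible. If $J\ne\emptyset$ and $z\in\mathcal X_J$ is possible for both, the equation with $U=J$ gives $c_J(p)=c_J(q)$. So the family is separating. □

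A *labelling rule* consists of finite label sets $L_i$ and, for each possible $z\in\mathcal X_J$, a distribution $\kappa_z$ on $\prod_{i\in J}L_i$, such that

$$
(\kappa_z)^U=\kappa_{z_U}\qquad\text{for }U\subset J. \tag{4.4}
$$

The independent product of finitely many rules is again a rule. A rule defines a *refinement* of $\nu$ on the ranges $\mathcal X_i\times L_i$ by $\nu'_p(z,\ell)=\nu_p(z)\kappa_z(\ell)$, read as zero when $\nu_p(z)=0$. By (4.4),

$$
(\nu'_p)^J(z,\ell)=\nu_p^J(z)\,\kappa_z(\ell)\qquad\text{for }J\subset I_p. \tag{4.5}
$$

Thus $(z,\ell)$ is possible for $p$ exactly when $z$ is possible for $p$ and $\kappa_z(\ell)>0$. It also follows that a refinement of an admissible separating family is admissible and separating.

For a full point $x\in\mathcal X_V$, let $G(x)$ be the graph on $V$ in which $i$ and $j$ are adjacent when $x_{\{i,j\}}$ is possible. Call $x$ *regular* if $G(x)$ is chordal and $x_C$ is possible for every clique $C$ of $G(x)$.

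**Proposition 4.3.** *Every family on finite ranges has a refinement with the following property. If a refined point $x'$ projects to $x$, then its graph $G'(x')$ is a subgraph of $G(x)$. It is a proper subgraph whenever $x$ is not regular.*

**Proof.** We use rules of two kinds. Each is attached to a partial point $u\in\mathcal X_U$. In a possible $z\in\mathcal X_J$, call variable $i\in J$ *active* if $i\in U$ and $z_i=u_i$. Inactive variables receive the label $0$. Whether a variable is active depends only on its own value, so it is unaffected by restricting $z$.

*Clique rules.* There is one rule for each impossible $u\in\mathcal X_U$ with $|U|\ge3$. The active set of a possible $z$ is a proper subset of $U$, since otherwise $u$ would be a restriction of $z$. Label the active variables by a uniformly random injection into $\{1,\dots,|U|-1\}$. A restriction of a uniform injection is a uniform injection, so (4.4) holds.

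*Cycle rules.* Take a cyclically ordered set $U=\{i_1,\dots,i_r\}$ with $r\ge4$. There is one rule for each such ordering and each $u\in\mathcal X_U$ whose restrictions to nonconsecutive pairs are all impossible. In a possible $z$, any two active variables must be consecutive. Since $r\ge4$, at most two are active.

A single active variable receives a uniform sign $\pm1$. Two active variables receive uniform signs that are opposite if the pair is $\{i_r,i_1\}$, and equal otherwise. Each individual sign is uniform, so (4.4) holds.

Refine by the independent product of all these rules. The inclusion $G'(x')\subset G(x)$ follows from (4.5). Suppose that the two graphs are equal. We show that $x$ is regular.

Let $U$ be a clique of $G(x)$ with $x_U$ impossible. Then $|U|\ge3$, and there is a clique rule for $u=x_U$. Every pair in $U$ is an edge of $G'(x')$, and both its ends are active in this rule. The corresponding labels in $x'$ are therefore $|U|$ distinct elements of $\{1,\dots,|U|-1\}$, a contradiction.

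Let $i_1,\dots,i_r$, $r\ge4$, be a chordless cycle of $G(x)$. There is a cycle rule for the restriction of $x$ to it. Every edge of the cycle lies in $G'(x')$. The corresponding signs in $x'$ therefore satisfy both $\ell_{i_1}=\dots=\ell_{i_r}$ and $\ell_{i_r}=-\ell_{i_1}$, again a contradiction. □

A refinement may create new irregular points. The next proof needs only that each point be regular at *some* stage, which may depend on the point.

**Theorem 4.1.** *For every system of scopes and every agreement pattern, there is an extremal family on finite ranges.*

**Proof.** Start from the family $\nu^{(0)}$ of Proposition 4.2, and apply Proposition 4.3 successively $N=\binom n2+1$ times. The families $\nu^{(0)},\dots,\nu^{(N)}$ are admissible and separating. Let $E_p$ be the support of $\nu_p^{(N)}$.

Fix a point $x^{(N)}$ of the last stage, with projections $x^{(N-1)},\dots,x^{(0)}$. The graphs of these points satisfy

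$$
G_N\subset G_{N-1}\subset\dots\subset G_0 .
$$

There are $N$ inclusions and at most $N-1$ edges, so $G_{k+1}=G_k$ for some $k$. By Proposition 4.3, the point $y=x^{(k)}$ is regular. From now on, possibility refers to $\nu^{(k)}$.

Since $G_k$ is chordal, its maximal cliques are the bags of a tree satisfying (T2); see Appendix A.2. As the owner of a maximal clique $C$, choose an expert for whom $y_C$ is possible.

Let $p\in S(x^{(N)})$. By (4.5), $y_{I_p}$ is possible for $p$. In particular, $I_p$ is a clique of $G_k$. Attach a leaf with bag $I_p$ and owner $p$ to a maximal clique containing $I_p$, and do this for each such $p$.

The resulting tree satisfies (T1) and (T2). If two adjacent bags intersect in $J$, then $y_J$ is possible for both owners. Since $\nu^{(k)}$ is separating, (T3) follows. The tree represents all members of $S(x^{(N)})$, which proves (4.2). □

### 4.2. The exact worst case

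Let $\mathsf d$ be any discrepancy with the data processing property, and let $h$ be its profile, as defined in Appendix A.1. The Kullback–Leibler divergence has $h(t)=\ln(1/t)$, and the total variation distance has $h(t)=1-t$.

**Theorem 4.2.** *Fix the scopes and the agreement pattern, and let the ranges be arbitrary.*

1. *For all weights,*
$$
\max_{\nu\ \mathrm{admissible}}\mathcal D_*(\nu)=H(\alpha). \tag{4.6}
$$
*Every extremal family attains the maximum.*
2. *Let $c_1,\dots,c_P$ be given numbers. Every admissible family has a joint distribution $f$ with $\mathsf d(\nu_p\|f^{I_p})\le c_p$ for all $p$ if and only if some $t\in\mathcal K$ satisfies $h(t_p)\le c_p$ for all $p$.*
3. *A group $S$ has a joint distribution in every admissible family if and only if it is gluable.*

**Proof.** For admissible $\nu$ and $t\in\mathcal K$, Proposition 4.1 and Lemma A.1 give an $f$ with

$$
\mathsf d(\nu_p\|f^{I_p})\le h(t_p)\qquad\text{for all }p. \tag{4.7}
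$$

Conversely, let $\nu$ be extremal; such a family exists by Theorem 4.1. For any $f$ put $t_p=f^{I_p}(E_p)$. By (4.2),

$$
t=\int\mathbf 1_{S(x)}\,f(\mathrm dx)\in\mathcal K,
$$

and Lemma A.1 gives

$$
\mathsf d(\nu_p\|f^{I_p})\ge h(t_p)\qquad\text{for all }p. \tag{4.8}
$$

Relations (4.7) and (4.8) prove part 2. Their weighted sums for $\mathsf d=\mathsf D$ prove part 1.

In part 3, sufficiency is Proposition 4.1. Suppose that $S$ has a joint distribution in an extremal family. Almost every point under that distribution satisfies $S\subset S(x)$, so $S\in\Sigma$. □

**Remark 4.1.** For full agreement and $S=\{1,\dots,P\}$, part 3 is Vorob'ev's theorem. For full agreement and general $S$, gluability means that the scopes of $S$ have a tree projection with respect to all the scopes. The existence of a tree projection is NP-complete [19]. By part 3, so is the question whether a given subgroup can always be reconciled.

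**Example 4.1.** Suppose that no agreement is required, as in [1]. All nodes containing a given variable then have the same owner, so a group is gluable exactly when its scopes are pairwise disjoint. The worst case is Körner's entropy of the graph joining experts with overlapping scopes. If all scopes overlap pairwise, this is the bound $-\sum_p\alpha_p\ln\alpha_p$ of [1].

In the next examples agreement is full and the weights are equal. If gluable groups have at most $s$ members, Jensen's inequality gives $H\ge\ln(P/s)$. Equality holds if a group of size $s$ exists and the symmetries of the system act transitively on the scopes: average that group over the symmetries.

**Example 4.2.** Let the scopes be all $k$-element subsets of $V$. Lemma A.2 gives $s\le n-k+1$, and the intervals $\{j,\dots,j+k-1\}$ attain this size. Hence

$$
H=\ln\frac{\binom nk}{n-k+1}.
$$

**Example 4.3.** In a Bell experiment, $k$ parties have $m$ questions each. The $km$ variables are their answers, and a scope selects one question per party. Full agreement is the no-signalling condition. Lemma A.2 gives $s\le k(m-1)+1$. This size is attained by one scope together with all scopes that differ from it in one question, arranged as a star. With unrestricted answer sets, the largest statistical strength of a no-signalling family is therefore

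$$
H=\ln\frac{m^k}{k(m-1)+1}.
$$

For $k=m=2$ this is $\ln(4/3)$, the value of the Popescu–Rohrlich box [3].

**Example 4.4.** Let the scopes be all $m\times m$ windows of an $L\times L$ array. Lemma A.2 gives $s\le L^2/m$. The windows whose top row has a given residue modulo $m$ form disjoint strips and are gluable. Thus

$$
\ln m-2\ln\frac{L}{L-m+1}\le H\le\ln m .
$$

For large arrays, gluing along strips with a random offset is asymptotically minimax, although it treats different strips as independent.

### 4.3. Ranges of the variables

Each refinement enlarges the ranges exponentially, so the proof of Theorem 4.1 gives a tower-type bound on their size. For prescribed small ranges, $H(\alpha)$ remains an upper bound but need not be attained. For real variables, on the other hand, the worst case is topologically typical.

**Proposition 4.4.** *Let all ranges be $[0,1]$, and give the admissible families the topology of weak convergence. Extremal families with bounded densities are dense. For fixed weights, the families with $\mathcal D_*(\nu)=H(\alpha)$ form a dense $G_\delta$ set.*

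**Proof.** Let $\eta$ be extremal with ranges $\{0,\dots,q_i-1\}$. Take an admissible $\nu$ and an integer $m\ge1$. For each expert, independently draw $x\sim\nu_p$, $z\sim\eta_p$, and variables $w_i$ uniform on $[0,1)$. Put

$$
c_i=\min(\lfloor mx_i\rfloor,m-1),\qquad x'_i=\frac1m\Big(c_i+\frac{z_i+w_i}{q_i}\Big).
$$

The transformation acts coordinatewise and is the same for all experts. The laws of $x'$ therefore form an admissible family, and they have bounded densities. The maps $x'_i\mapsto\lfloor mq_ix'_i\rfloor\bmod q_i$ recover $z_i$. Pulling back the sets $E_p$ by these maps shows that the new family is extremal. Since $|x'_i-x_i|\le1/m$, it converges to $\nu$ as $m\to\infty$.

The divergence is jointly lower semicontinuous under weak convergence [20], and the distributions on $[0,1]^n$ form a compact set. Hence $\mathcal D_*$ is lower semicontinuous. The set where it equals $H(\alpha)$ is the intersection of the open sets $\{\mathcal D_*>H(\alpha)-1/j\}$, $j\ge1$, and it contains all extremal families. □

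For every family in this dense set, the mixture of Proposition 4.1 with an optimal $t$ is an exact minimizer of (3.1).

**Remark 4.2.** If the experts have Lebesgue densities, the mixture in Proposition 4.1 can be chosen to have one. The maps in the last proof are defined on all of $\mathbb R$. Thus (4.6) also holds when experts and combined distributions are restricted to densities on Euclidean spaces, as in [1].

In Examples 4.2 and 4.3, ranges of polynomial size already come within any fixed distance of the worst case.

**Proposition 4.5.** *Let the scopes be distinct sets of the same size $k\ge2$, with full agreement and equal weights. Let $q>\max(n,P)$ be prime, and put $\varepsilon=\ln P/\ln q$. Some admissible family on ranges of size $q$ satisfies*

$$
\mathcal D_*(\nu)\ge\ln\frac P{n-k+1}+\ln(1-\varepsilon).
$$

**Proof.** Over the field $\mathbb F_q$, consider the divided differences

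$$
\Lambda_p(x)=\sum_{i\in I_p}\frac{x_i}{\prod_{j\in I_p\setminus\{i\}}(i-j)} .
$$

They vanish at $(g(1),\dots,g(n))$ for every polynomial $g$ of degree at most $k-2$. So the vector $(\Lambda_p(x))_p$ takes at most $q^r$ values, where $r=n-k+1$.

Let $\nu_p$ be uniform on $\{\Lambda_p=b_p\}$. All its proper marginals are uniform, so the family is admissible. Choose the $b_p$ independently and uniformly. The probability that some point satisfies $s$ of the equations is at most $q^rP^sq^{-s}=q^{r-s(1-\varepsilon)}$. This is less than one for $s>r/(1-\varepsilon)$.

For some choice of the $b_p$, every point therefore lies in at most $r/(1-\varepsilon)$ supports. Lemma A.1 and Jensen's inequality give the claim. □

## 5. Approximate solution by local computations

The algorithm of [1] works with a table indexed by all $n$ variables. A smaller problem results if the joint distribution is replaced by an admissible family. For arbitrary experts $\nu$, no longer assumed admissible, define

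$$
\mathcal D_{\rm loc}(\nu)=\inf_{\mu\ \mathrm{admissible}}\ \sum_p\alpha_p\,\mathsf D(\nu_p\|\mu_p). \tag{5.1}
$$

For finite ranges this is a convex program with one table per scope. The pattern, and any auxiliary scopes of weight zero, are now chosen by the decision maker.

**Proposition 5.1.** *For every family $\nu$,*

$$
\mathcal D_{\rm loc}(\nu)\le\mathcal D_*(\nu)\le\mathcal D_{\rm loc}(\nu)+H(\alpha). \tag{5.2}
$$

*For all scopes, patterns and weights, the second inequality is an equality for some family on finite ranges.*

**Proof.** The marginals of any joint distribution are admissible, which gives the first inequality.

Let $\mu$ be admissible and let $t$ attain the minimum in (3.2). Proposition 4.1 gives an $f$ with $f^{I_p}\ge t_p\mu_p$. For $\alpha_p>0$ we have $t_p>0$ and $\mathrm d\mu_p/\mathrm df^{I_p}\le1/t_p$. Hence

$$
\mathsf D(\nu_p\|f^{I_p})\le\mathsf D(\nu_p\|\mu_p)+\ln(1/t_p).
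$$

Taking the weighted sum and the infimum over $\mu$ proves the second inequality. An extremal family has $\mathcal D_{\rm loc}=0$ and $\mathcal D_*=H(\alpha)$. □

The proof also gives the procedure: solve (5.1), then glue the resulting tables along a random tree. The distribution of the tree does not depend on the experts' reports. No efficient method of finding it for general scopes is claimed.

### 5.1. Accuracy for all weights

Let $\chi$ be the least number such that some random gluable group contains each expert with probability at least $1/\chi$. Auxiliary experts are not counted in this requirement and keep weight zero.

**Corollary 5.1.** *The largest value of $\mathcal D_*-\mathcal D_{\rm loc}$, over all weights, ranges and experts' distributions, is $\ln\chi$.*

**Proof.** The definition of $\chi$ gives $H(\alpha)\le\ln\chi$ for all weights. By the minimax theorem, some weights satisfy $\sum_{p\in S}\alpha_p\le1/\chi$ for all $S\in\Sigma$. For these weights and every $t\in\mathcal K$,

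$$
\sum_p\alpha_p\ln(1/t_p)\ge-\ln\sum_p\alpha_pt_p\ge\ln\chi .
$$

Now apply Proposition 5.1. □

A standard choice is to take $k\ge\max_p|I_p|$, add all nonempty sets of at most $k$ variables as auxiliary scopes, and require full agreement. Call this *level $k$*. The treewidth of a group of original experts is the treewidth of the graph in which each of their scopes is made a clique.

**Corollary 5.2.** *Consider a class of scope systems with scopes of bounded size, and let $\delta>0$. Level $k$ has error at most $\delta$ throughout the class, for all weights, ranges and experts, if and only if each system has a random group of treewidth less than $k$ that contains every expert with probability at least $e^{-\delta}$.*

**Proof.** A junction tree at level $k$ has bags of size at most $k$, so a group that it represents has treewidth less than $k$.

Conversely, take a tree decomposition of width less than $k$ for a group $S$, and give its bags to auxiliary experts. Each $I_p$, $p\in S$, is a clique and so lies in some bag. Attach to that bag a leaf representing $p$. This shows that $S$ is gluable. Corollary 5.1 now applies. □

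The levels thus approximate uniformly on a class exactly when the class has the edge version of fractional treewidth-fragility [11]. For linear criteria, the sufficiency of fragility is shown in [12].

**Remark 5.1.** The same constant is sharp for linear criteria. For finite ranges and functions $\theta_p\ge0$ on the original scopes, Proposition 4.1 gives

$$
\max_x\sum_p\theta_p(x_{I_p})\ \ge\ \frac1\chi\ \max_{\mu\ \mathrm{admissible}}\sum_p\int\theta_p\,\mathrm d\mu_p .
$$

Equality holds for $\theta_p=\alpha_p\mathbf 1_{E_p}$, with an extremal family and the weights from the proof of Corollary 5.1. So $\chi$ is the exact worst-case integrality gap of the corresponding linear relaxation on the given scopes.

## 6. Summary and conclusions

The conflict among marginal distributions has been bounded sharply in terms of their scopes and known agreements, with the worst case taken over unrestricted ranges. The main results are these:

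- Every pattern has admissible experts for whom each outcome is acceptable only to a gluable group (Theorem 4.1).
- Mixtures of junction-tree distributions achieve every guarantee that any procedure can achieve, for every discrepancy with the data processing property. For the criterion of [1], the worst case is exactly $H(\alpha)$ (Theorem 4.2).
- For arbitrary experts, $H(\alpha)$ is the exact worst-case error of replacing a joint table by locally agreeing tables (Proposition 5.1).

Two questions remain open. One is the smallest size of the ranges of an extremal family. The other is the exact worst case for prescribed ranges, in particular for binary variables.

## A. Auxiliary facts

### A.1. Discrepancies

The Kullback–Leibler divergence is $\mathsf D(\nu\|\mu)=\int\ln(\mathrm d\nu/\mathrm d\mu)\,\mathrm d\nu$ if $\nu\ll\mu$, and $+\infty$ otherwise.

A discrepancy $\mathsf d$, defined for pairs of distributions on any standard Borel space, has the *data processing property* if applying the same Markov kernel to both arguments never increases it. All $f$-divergences have this property [21]. The *profile* of $\mathsf d$ is $h(t)=\mathsf d(\beta_1\|\beta_t)$, where $\beta_t$ is the Bernoulli distribution with mean $t$.

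**Lemma A.1.** *Let $\mathsf d$ have the data processing property. If $\mu\ge t\nu$, then $\mathsf d(\nu\|\mu)\le h(t)$. If $\nu(E)=1$, then $\mathsf d(\nu\|\mu)\ge h(\mu(E))$.*

**Proof.** In the first case, write $\mu=t\nu+(1-t)\rho$ for a distribution $\rho$. The kernel $1\mapsto\nu$, $0\mapsto\rho$ sends $(\beta_1,\beta_t)$ to $(\nu,\mu)$. In the second case, the indicator of $E$ sends $(\nu,\mu)$ to $(\beta_1,\beta_{\mu(E)})$. □

### A.2. Graphs and trees

A graph is *chordal* if it has no chordless cycle of length at least four. The maximal cliques of a finite chordal graph can be arranged in a tree so that those containing any given vertex form a connected set [22].

A *tree decomposition* of a graph is a tree of bags that satisfies (T2) and covers every vertex and edge. Every clique lies in one of its bags. Its width is the largest bag size minus one, and the *treewidth* of the graph is the smallest possible width.

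**Lemma A.2.** *Suppose that $|I_p|\ge k$ for all $p$, and $|I_p\setminus I_q|\ge r\ge1$ for all $p\ne q$. Then every gluable group has at most $1+(n-k)/r$ members.*

**Proof.** Take a tree representing a nonempty group $S$. Contract all edges whose ends have the same owner, uniting the bags. Conditions (T1) and (T2) persist, and each $p\in S$ still owns a node with bag $I_p$. Choose one such node for each member, and root the tree at one of them.

For any other chosen node, the parent has a different owner. So at least $r$ variables of the node's bag are missing from the parent's bag. By (T2), the node is the unique highest one containing each of these variables. These sets of variables are therefore disjoint from one another and from the root bag. Hence $k+r(|S|-1)\le n$. □
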